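# Limits of Path-Based Zero-Variance Approximation for a Class of Highly Redundant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** L'Ecuyer and Tuffin approximate zero-variance importance sampling for reliable Markovian systems by replacing the value function with the probability of a few paths to failure. Their guarantees hold for a fixed system whose failure rates tend to zero. We determine how far these guarantees extend when redundancy grows. Our systems have independently repaired components of two or more types, total failure rate at most $n^{-2}$, and fail when $n$ components of one type are down. Let $\varepsilon$ be the second largest of the failure rates of the types, let $L=\log(1/\varepsilon)$, and let $n$ be large. We prove that every approximation that adds at most $K$ paths per state, including the direct path when only the least reliable type has failures, has relative variance $\exp(\Omega(n/L))$ unless $L^2\max(1,\log K)=\Omega(n)$. Raising it to a power in $[0,1]$ does not help. For two identical types and $\varepsilon$ below a fixed negative power of $n$, we give a matching construction with $\exp(O(1+n/L^2))$ paths. In the same setting, the usual one-path-per-type approximation has a sharp threshold: its relative error passes from infinity to zero at $L\sim\pi\sqrt n$. When the two largest rates have a fixed ratio greater than 1, adding all the dominant paths gives infinite variance until $\varepsilon$ is exponentially small in $n$. By contrast, an explicit approximation that is not a path sum has vanishing relative error on the whole class.

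**Keywords** Monte Carlo · rare events · importance sampling · redundancy · lower bounds

## 1 Introduction

The mean time to failure of a highly reliable Markovian system is governed by the probability $\mu_0$ that the system, started with all components working, fails before it returns to that state. This probability is usually estimated by importance sampling (IS). Estimators are compared by fixing the system and letting its failure rates tend to zero. One asks for *bounded relative error* (BRE) [11, 13] or, better, *vanishing relative error* (VRE) [9]. Failure biasing schemes can achieve BRE, but they are known to deteriorate when the system has much redundancy [1].

L'Ecuyer and Tuffin [10] proposed to imitate the zero-variance change of measure. That measure depends on the probability $\mu(y)$ of reaching failure from each state $y$. They replace $\mu(y)$ by the total probability of a small set of paths, possibly raised to a calibrated power. They prove that one dominant path per state yields BRE and that the sum over all dominant paths yields VRE. Their experiments include a family of increasingly redundant systems, and they leave open the limits of the method on large systems with many dominant paths. The Path-ZVA algorithm of Reijsbergen, de Boer, Scheinhardt and Juneja [12] automates the computation of the dominant-path sum and handles high-probability cycles. Those authors observe that it is less effective under high redundancy, partly because nearly dominant paths can outweigh the dominant ones. The theorems in both papers concern a fixed system. We know of no earlier bound on how many paths are needed, or how small the rates must be, as redundancy grows.

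We answer these two questions for a class of systems that contains the redundant family of [10, Example 4]. Such a system fails when $n$ components of one type are down. Write $\varepsilon$ for the second largest of the failure rates of the types, and $L=\log(1/\varepsilon)$. For large $n$ and total failure rate at most $n^{-2}$ (Assumption 1 gives the full conditions), we prove the following.

- Suppose the approximation adds at most $K$ paths per state and retains the direct path from states where only the least reliable type has failures. If $L^2\max(1,\log K)$ is at most a small constant times $n$, its relative variance is $\exp(\Omega(n/L))$, however the other paths are selected.
- For two identical types and $\varepsilon$ below a fixed negative power of $n$, this is tight: $\exp(O(1+n/L^2))$ paths give relative variance at most $\sqrt\varepsilon$.
- In the same symmetric setting, the approximation used in [10, Example 4] has relative variance $\varepsilon\,e^{\pi\sqrt n+O(\log n)}$ for $L\ge\pi\sqrt n$. Its relative variance is $\exp((1+o(1))\pi^2n/(4L))$ for $\log n\ll L\ll\sqrt n$.
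- If the two largest rates are $a\varepsilon$ and $\varepsilon$, the sum over all dominant paths gives infinite variance whenever $\varepsilon^2a^{n-1}\ge1$.

The first three results have a common cause. Suppose one type is heading to failure while a stray component of another type is down. The dominant paths then differ in when the stray component is repaired, and a few of them capture little of the total probability. The sampler therefore repairs that component too eagerly, and does so over about $\sqrt n$ consecutive steps. The path on which it stays down receives a very large likelihood ratio.

Variance blow-up caused by undersampled paths is known for other IS schemes [7, 8], and Bezáková et al. [3] prove exponential lower bounds for sequential IS of contingency tables. Our main lower bound differs in that it holds for all the path selections above at once. For comparison, we also give an approximation with uniformly small relative error, using a simple form of the Lyapunov method of Blanchet and Glynn [4].

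Section 2 describes the model. Section 3 defines the approximations and treats the one that is not a path sum. Section 4 contains the lower bounds and the matching upper bounds. Section 5 returns to the example of [10], and Section 6 discusses the scope of the results.

## 2 Markovian Model of a Highly Redundant System

There are $c$ types of components and $N$ components of each type. Components are independent. One of type $i$ fails at rate $\lambda_i$ and is repaired at rate 1. The state is $y=(y_1,\dots,y_c)$, where $y_i$ counts the failed components of type $i$. The set $\mathcal F$ of failed states consists of those with $y_i\ge n$ for some $i$. We write $|y|=\sum_iy_i$, denote the unit vectors by $e_i$, and abbreviate the state $je_1+me_2$ to $(j,m)$.

Put $\Lambda=N\sum_i\lambda_i$ and $R(y)=|y|+\sum_i(N-y_i)\lambda_i$. The embedded chain has transition probabilities

$$p(y,y+e_i)=\frac{(N-y_i)\lambda_i}{R(y)},\qquad p(y,y-e_i)=\frac{y_i}{R(y)}.$$

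Since $|y|\le R(y)\le|y|+\Lambda$, a failure transition from a nonzero state has probability at most $\Lambda$.

As in [10], $\mathbf 0$ denotes the initial state and $\mathbf 0'$ the same state when it is entered later. Let $\Pi(y)$ be the set of paths that start at $y$, avoid $\mathbf 0'$, and end on first entering $\mathcal F$. A path $\omega$ has probability $p(\omega)$. We set $\mu(y)=\sum_{\omega\in\Pi(y)}p(\omega)$ and $\mu_0=\mu(\mathbf 0)$.

Below, $n_0\ge100$ and $a_0$ are sufficiently large absolute constants. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $n_0$ or $a_0$.

**Assumption 1** We have $n\ge n_0$, $2\le c\le n\le N\le2n$, $\lambda_1\ge\dots\ge\lambda_c>0$, and $\Lambda\le n^{-2}$.

This assumption is in force for all our results. We write $\varepsilon=\lambda_2$ and $L=\log(1/\varepsilon)$, so that $\varepsilon\le n^{-3}$. The matching upper bounds are proved in the symmetric case.

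**Assumption 2** In addition to Assumption 1, $c=2$ and $\lambda_1=\lambda_2=\varepsilon\le n^{-a_0}$.

When we speak of *dominant paths*, the rates are written as $\lambda_i=a_i\varepsilon^{b_i}$ with $0<b_1\le\dots\le b_c$ and $a_2=b_2=1$. The dominant paths from $y$ are the members of $\Pi(y)$ whose probability has the lowest order in $\varepsilon$.

The *straight path of type $i$* from $y$ is the path in $\Pi(y)$ made only of type-$i$ failures. Let $w_i(y)$ be its probability, with $w_i(y)=1$ if $y_i=n$. For $1\le j\le n$, define

$$g_i(j)=\prod_{a=j}^{n-1}\frac{(N-a)\lambda_i}{a},\qquad g=g_1,\qquad \sigma(j,m)=\prod_{a=j}^{n-1}\frac a{a+m}=\prod_{t=0}^{m-1}\frac{j+t}{n+t}.$$

For $1\le j\le k\le n$ and $0\le m<n$, these definitions give

$$g_i(j)\le g(j)\le\Lambda^{k-j}g(k),\qquad e^{-n\Lambda}\le\frac{w_1(j,m)}{g(j)\sigma(j,m)}\le1. \tag{1}$$

## 3 Approximations of the Value Function

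Let $v$ be a function that equals 1 on $\mathcal F$, equals 0 at $\mathbf 0'$, and is positive elsewhere. The scheme of [10] simulates the chain with transition probabilities

$$q(y,y')=\frac{p(y,y')v(y')}{\tilde v(y)},\qquad \tilde v(y)=\sum_zp(y,z)v(z).$$

This chain reaches $\mathcal F$ with probability 1, and the likelihood ratio $X(\omega)=p(\omega)/q(\omega)$ is an unbiased estimator of $\mu_0$. We denote its relative variance by $\mathrm{RE}^2(v)=\mathrm{Var}_{\rm is}[X]/\mu_0^2$.

Put $D(y)=\tilde v(y)/v(y)$. For a path $\omega=(\mathbf 0=Y_0,Y_1,\dots,Y_k)$ in $\Pi(\mathbf 0)$,

$$X(\omega)=\tilde v(\mathbf 0)\prod_{t=1}^{k-1}D(Y_t),\qquad\text{and}\qquad \mathbb E_{\rm is}[X^2]=\sum_{\omega\in\Pi(\mathbf 0)}p(\omega)X(\omega). \tag{2}$$

**Definition 1** For each state $y\notin\mathcal F\cup\{\mathbf 0'\}$, choose a set $\Pi_0(y)\subseteq\Pi(y)$ with $1\le|\Pi_0(y)|\le K$. Require that $\Pi_0(j,0)$ contain the straight path of type 1 for $1\le j<n$. Let $v_0(y)=\sum_{\omega\in\Pi_0(y)}p(\omega)$. We call $v$ a *$K$-path approximation* if, for some such choice and all $y,y'\notin\mathcal F\cup\{\mathbf 0'\}$,

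$$v_0(y)\le v_0(y')\quad\Longrightarrow\quad1\le\frac{v(y')}{v(y)}\le\frac{v_0(y')}{v_0(y)}. \tag{3}$$

The straight path of type 1 is the only dominant path from $(j,0)$. The requirement on $\Pi_0(j,0)$ is therefore met by every path sum that satisfies the hypothesis $v_0=\Theta(\mu)$ of the BRE theorem in [10].

Condition (3) holds for $v_0$ and for $v_0^\alpha$ with $0\le\alpha\le1$. The calibrated exponent of [10] lies in this range whenever the pilot estimate of $\mu_0$ lies in $[v_0(\mathbf 0),1]$, as $\mu_0$ itself does. Their second correction is $v=v_0^{\alpha(y)}$, with $\alpha(y)=1+(\alpha-1)\log v_0(y)/\log v_0(\mathbf 0)$. It satisfies (3) if $1/2\le\alpha(y)\le1$ for all $y$, because the derivative of $\log v$ with respect to $\log v_0$ is $2\alpha(y)-1$.

The approximation used in [10, Example 4] is the $c$-path approximation

$$v_{\rm s}(y)=\sum_{i=1}^cw_i(y).$$

Before studying path sums, we show that the model itself is no obstacle to the scheme. Let $u_i(j)$ be the probability that the birth-and-death process $y_i$, started at $j$, reaches $n$ before 0. By the gambler's ruin formula,

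$$u_i(j)=\frac{\sum_{t=0}^{j-1}\gamma_{i,t}}{\sum_{t=0}^{n-1}\gamma_{i,t}},\qquad\gamma_{i,t}=\prod_{a=1}^t\frac a{(N-a)\lambda_i}.$$

In particular, $u_i(1)\le1/\gamma_{i,n-1}=g_i(1)$. With $H_k=\sum_{a=1}^k1/a$ and $\kappa=N\sum_i\lambda_iu_i(1)$, define

$$h(y)=\sum_iu_i(y_i)+2\kappa H_{|y|},\qquad v_*(y)=\min(1,h(y))\quad(y\ne\mathbf 0).$$

The value of $v_*$ at $\mathbf 0$ is never used. After tabulation, one evaluation of $v_*$ takes $O(c)$ operations.

**Proposition 1** *Under Assumption 1, $\mathrm{RE}^2(v_*)\le(1+2\Lambda)e^{\Lambda H_n}-1=O(\Lambda\log n)$. Moreover,*

$$\mu_0\le2g(1)\qquad\text{and}\qquad\mu_0\le2v_{\rm s}(\mathbf 0). \tag{4}$$

*Proof* Apply the generator of the continuous-time chain at a nonzero state $y\notin\mathcal F$. It sends $u_i(y_i)$ to 0 if $y_i>0$, and to $N\lambda_iu_i(1)$ if $y_i=0$. It sends $H_{|y|}$ to at most $\Lambda/2-1\le-1/2$. Hence it sends $h$ to at most $\kappa-\kappa=0$.

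Since $h\ge1$ on $\mathcal F$ and $h(\mathbf 0')=0$, the function $v_*$ has the required boundary values, and $D\le1$ at every nonzero state outside $\mathcal F$. By (2), every path satisfies

$$X\le\tilde v_*(\mathbf 0)\le\frac\kappa\Lambda+2\kappa\le(1+2\Lambda)\bar g,\qquad\text{where }\bar g=\sum_i\frac{N\lambda_i}\Lambda g_i(1)\le g(1).$$

The bound $R(y)\le|y|+\Lambda$ gives $\mu_0\ge v_{\rm s}(\mathbf 0)\ge e^{-\Lambda H_n}\bar g$. All the claims follow from $\mu_0=\mathbb E_{\rm is}[X]\le(1+2\Lambda)\bar g$ and $\mathbb E_{\rm is}[X^2]\le(1+2\Lambda)\bar g\mu_0$. $\square$

## 4 Asymptotic Analysis

Our first two lower bounds use one family of test paths. For $1\le r\le n/16$, let $\omega_r$ be the path that goes from $\mathbf 0$ to $(1,0)$, then to $(1,r)$ by type-2 failures, and then to $(n,r)$ by type-1 failures.

Its first step has probability at least $1/c$. Each type-2 failure, from a state $(1,t)$, has probability at least $(N-t)\varepsilon/(t+2)\ge\varepsilon$. By (1), $w_1(1,r)\ge g(1)n^{-r}/2$. Together with (4), this gives

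$$\frac{p(\omega_r)}{\mu_0}\ge\frac{\varepsilon^r}{4c\,n^r}\ge\Big(\frac\varepsilon{n^3}\Big)^r\ge e^{-2rL}. \tag{5}$$

We also need to know that no single path carries much probability when several stray components are down.

**Lemma 1** *If $m\ge1$ and $2m\le j<n$, then every $\omega\in\Pi(j,m)$ satisfies*

$$p(\omega)\le g(j)\,\theta^m,\qquad\theta=\max(2m/j,\;2j/n).$$

*Proof* A step that raises $y_i$ from $a\ge1$ to $a+1$ has probability at most $(N-a)\lambda_1/a$. If $\omega$ ends with $y_i=n$ for some $i\ne1$, it contains such a step for each $a=m,\dots,n-1$, so $p(\omega)\le g(m)$. If it ends with $y_1=n$ and has $y_1\le j-m$ at some time, then likewise $p(\omega)\le g(j-m)$. In both cases (1) gives $p(\omega)\le\Lambda^mg(j)\le\theta^mg(j)$.

In the remaining case, $\omega$ ends with $y_1=n$ and has $y_1\ge j/2$ throughout. Let $b$ be the smallest value of $y_2$ on $\omega$. For each $a=j,\dots,n-1$, select a step that raises $y_1$ from $a$. The product of the probabilities of these steps is at most $g(j)\sigma(j,b)\le g(j)(2j/n)^b$. For each $s=b+1,\dots,m$, select a step that lowers $y_2$ from $s$. Each of these $m-b$ steps has probability at most $2m/j$. Multiplying the bounds proves the lemma. $\square$

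**Theorem 1** *There is an absolute constant $\eta>0$ such that, under Assumption 1, every $K$-path approximation $v$ with*

$$L^2\max(1,\log K)\le\eta n$$

*satisfies $\mathrm{RE}^2(v)\ge\exp(\eta n/L)$.*

*Proof* Take $\eta=1/(2\cdot3000^2)$, $m=\lfloor n/(3000L)^2\rfloor$, and $J=\lceil\sqrt{mn}\,\rceil$. Then

$$m\ge\eta n/L^2\ge\max(1,\log K),\qquad m\le n/16,\qquad J\ge3000\,mL.$$

Since $mn\ge100$, we have $J\le1.1\sqrt{mn}$. It follows that $m\le J$, $3J<n$, and $18J^2\le22mn$.

At a state $(j,i)$ with $1\le i,j<n$, let $\rho(j,i)$ be the ratio of the IS probability of a type-2 repair to that of a type-1 failure. Thus

$$\rho(j,i)=\frac{i\,v(j,i-1)}{(N-j)\lambda_1\,v(j+1,i)},\qquad q\big((j,i),(j+1,i)\big)\le\frac1{1+\rho(j,i)}. \tag{6}$$

We cannot control any one of these ratios, but their product along a diagonal telescopes. For $J\le d<2J$,

$$P_d:=\prod_{i=1}^m\rho(d+i-1,i)=\frac{m!}{\prod_{a=d}^{d+m-1}(N-a)\lambda_1}\cdot\frac{v(d,0)}{v(d+m,m)}.$$

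If $v_0(d,0)\ge v_0(d+m,m)$, then (3) gives $P_d\ge1$. Otherwise, apply Lemma 1 at $(d+m,m)$, where $\theta\le6J/n$. With (3) and (1), it yields

$$\frac{v(d,0)}{v(d+m,m)}\ge\frac{v_0(d,0)}{v_0(d+m,m)}\ge\frac{g(d)/2}{K\,g(d+m)\,(6J/n)^m}.$$

Using $m!\ge(m/e)^m$, $d+m\le3J$ and $2K\le e^{2m}$, we obtain in either case

$$P_d\ge\frac1{2K}\Big(\frac{mn}{18eJ^2}\Big)^m\ge(22e^3)^{-m}\ge442^{-m}.$$

Now multiply over the $J$ values of $d$. Some row $i\in\{1,\dots,m\}$ must satisfy $\prod_d\rho(d+i-1,i)\ge442^{-J}$. The function $x\mapsto\log(1+e^x)$ is convex and increasing, so

$$\prod_{d=J}^{2J-1}\big(1+\rho(d+i-1,i)\big)\ge(1+1/442)^J\ge e^{J/443}.$$

The path $\omega_i$ takes a type-1 failure at each of these $J$ states. By (6), $q(\omega_i)\le e^{-J/443}$. Then (2) and (5) give

$$1+\mathrm{RE}^2(v)\ge\frac{p(\omega_i)^2}{\mu_0^2\,q(\omega_i)}\ge\exp(J/443-4mL)\ge e^{2mL}.$$

Hence $\mathrm{RE}^2(v)\ge e^{mL}\ge\exp(\eta n/L)$. $\square$

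If $v$ is further multiplied by any state-dependent factor in $[1,K']$, each $P_d$ decreases by a factor of at most $K'$. The theorem then holds with $KK'$ in place of $K$.

We turn to upper bounds, under Assumption 2. Call the value of $y_1$ the *level*, and fix a set of levels $G\subseteq\{1,\dots,n-1\}$. Consider the paths in $\Pi(j,m)$ that consist of $n-j$ type-1 failures and some type-2 repairs, with at most one repair at each level in $G$ and none at other levels. Let $W(j,m)$ be their total probability. Adding the corresponding paths with the types exchanged gives

$$v_G(j,m)=W(j,m)+W(m,j)\qquad(j,m<n).$$

This is a $2^{|G|+1}$-path approximation, and $v_\emptyset=v_{\rm s}$.

To estimate $W(j,m)$ for $j\ge1$, label the $m$ failed components of type 2. A *schedule* assigns to each of them either a level in $G\cap[j,n)$ or the symbol "never", and uses no level twice. It determines one of the paths above. Give a step from $(a,b)$ the weight $a/(a+b)$ if it is a failure, and $1/(a+b)$ if it is a repair. The weight of a schedule is the product of the weights of its steps.

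Let $\sigma_G(j,m)$ be the total weight of all schedules. Then $\sigma_\emptyset=\sigma$ and $\sigma_G(j,0)=\sigma_G(n,m)=1$. A repair from $(a,b)$ can be given to any of $b$ labels, and each path has at most $2n$ steps, so

$$e^{-2n\Lambda}\le\frac{W(j,m)}{g(j)\sigma_G(j,m)}\le1. \tag{7}$$

**Lemma 2** *Let $1\le j,m<n$.*

*(a) We have $\sigma_G(j,m)\ge\dfrac j{en}\,\sigma_G(j,m-1)$.*

*(b) If $G$ has at least $m-1+u$ elements in $[j,t]$, then $\sigma_G(j,m)\ge\dfrac{uj}{e\,t(t+m)}\,\sigma_G(j,m-1)$.*

*(c) The values of $\sigma_G$ at adjacent points of $\{1,\dots,n\}\times\{0,\dots,n-1\}$ differ by a factor of at most $4n$.*

*Proof* Each schedule for $(j,m)$ arises in exactly one way from a schedule for $(j,m-1)$, by giving the last component an unused level $s$ or the symbol "never". In the latter case put $s=n$.

Consider an old step taken at a level below $s$, from a state $(a,b)$ with $a+b=z$. Its weight is multiplied by $z/(z+1)$. For failure steps $z\ge a$, so these factors have product at least $j/s$. For repair steps $z\ge j+m-1\ge m$, because every earlier repair was followed by a failure. There are at most $m-1$ repair steps, so their factors have product at least $1/e$. The new repair, if there is one, has weight between $1/(s+m)$ and 1. The later steps are unchanged.

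Choosing "never" proves (a). At most $m-1$ levels are already used, so summing over the unused levels in $[j,t]$ proves (b).

There are at most $n$ choices for the last component, and none increases the weight. Hence $\sigma_G(j,m)\le n\,\sigma_G(j,m-1)$. Splitting according to whether a repair occurs at level $j$ gives

$$\frac j{j+m}\,\sigma_G(j+1,m)\le\sigma_G(j,m)\le\sigma_G(j+1,m)+\sigma_G(j+1,m-1). \tag{8}$$

These inequalities and (a) prove (c). $\square$

Define $\psi(j,0)=0$ and, for $m\ge1$ and $r\ge1$,

$$\psi(j,m)=\frac m{j+m}\cdot\frac{\sigma_G(j,m-1)}{\sigma_G(j,m)},\qquad\Psi(r)=\sum_{j=1}^{n-1}\ \max_{0\le m\le\min(r,n-1)}\log\big(1+\psi(j,m)\big).$$

**Lemma 3** *Under Assumption 2, for every $G$,*

$$\mathrm{RE}^2(v_G)\le\sum_{r\ge1}(n^C\varepsilon)^re^{\Psi(r)}.$$

*Proof* We write $\delta$ for any quantity of the form $n^C\varepsilon$. Note that $\Lambda\le4n\varepsilon$. For $\max(m,1)\le j\le n$ and $m<n$, put

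$$V(j,m)=V(m,j)=g(j)\sigma_G(j,m).$$

We first compare $v_G$ with $V$. For $1\le m\le j<n$, the bounds (1), (7) and Lemma 2(c) give

$$W(m,j)\le(16n^2\Lambda)^{j-m}\,V(j,m).$$

For $j\ge1$, it follows that $W(0,j)\le\Lambda W(1,j)\le\Lambda V(j,1)\le\delta V(j,0)$. With (7), we conclude that $|v_G/V-1|\le\delta$ off the diagonal, and that $1\le v_G/V\le2$ on the diagonal.

Next we bound $D(y)$ at a nonzero state $y\notin\mathcal F$. A transition to $\mathbf 0'$ contributes nothing. Any other transition $y\to y'$ is of one of three kinds.

- It raises $\max(y_1,y_2)$. Then $p(y,y')V(y')\le V(y)$, by the first inequality in (8), which also holds for $m=0$.
- It leaves the maximum unchanged. Then $V(y')\le4nV(y)$.
- It lowers the maximum. Then $V(y')\le4n\Lambda V(y)$.

Thus $D\le Cn$ at all these states. At $(j,m)$ with $j>m$, the transitions of the second kind are the type-2 failure and the type-2 repair. The failure has probability at most $\Lambda$, and the repair has $p(y,y')V(y')\le\psi(j,m)V(y)$. Therefore

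$$D(j,m)\le(1+\delta)\big(1+\psi(j,m)\big)\qquad(j>m). \tag{9}$$

Finally we sum over paths in (2). By symmetry, it suffices to consider those that end with $y_1=n$ and double the result. Suppose such a path has $n+r$ failures. It then has at most $r$ repairs, and $y_2\le r$ throughout. For each $a=1,\dots,n-1$, mark the last step that raises $y_1$ from $a$ to $a+1$. The unmarked steps are the initial step, $r$ other failures, and the repairs. Hence

$$p(\omega)\le\tfrac12\,g(1)\Lambda^r.$$

For $r=0$ the path is straight, and $X(\omega)\le\tilde v_G(\mathbf 0)(1+\delta)^n$ by (9).

For $r\ge1$, the path is determined by the ordered list of its at most $2r+1$ unmarked steps, each given with its direction and its place among the marked steps. So there are at most $(4n)^{2r+2}$ such paths. Apply (9) at the origins of the marked steps with $a>r$. Apply $D\le Cn$ at the remaining interior states, of which there are at most $3r$. This gives

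$$X(\omega)\le\tilde v_G(\mathbf 0)\,(1+\delta)^n(Cn)^{3r}e^{\Psi(r)}.$$

We have $\tilde v_G(\mathbf 0)=v_G(1,0)\le(1+\delta)g(1)$ and $\mu_0\ge e^{-n\Lambda}g(1)$. Consequently,

$$1+\mathrm{RE}^2(v_G)\le(1+\delta)\Big(1+\sum_{r\ge1}(n^C\varepsilon)^re^{\Psi(r)}\Big).$$

Since $\Psi\ge0$, enlarging $C$ absorbs the terms involving $\delta$. $\square$

The next two proofs use the following fact, valid for $A>0$:

$$\sum_{j\ge1}\log\Big(1+\frac A{j^2}\Big)\le\int_0^\infty\log\Big(1+\frac A{x^2}\Big)\,dx=\pi\sqrt A. \tag{10}$$

We now show that the number of paths in Theorem 1 is optimal, up to the constant in the exponent. The construction allows repairs on a quadratically spaced set of levels.

**Theorem 2** *Under Assumption 2, there is a $K$-path approximation $v$ with $\log K\le C(1+n/L^2)$ and $\mathrm{RE}^2(v)\le\sqrt\varepsilon$.*

*Proof* Let $M$ be an integer with $1\le M\le n/9$, and put $\ell=\sqrt{n/M}\ge3$. Define

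$$t_u=u+\lfloor\ell u^2/M\rfloor,\qquad G=\{t_1,\dots,t_M\}.$$

The $t_u$ increase strictly, $t_M\le M+\ell M<n$, and $t_{3u}\le12t_u$. We claim that

$$\Psi(r)\le Cr(\ell+\log n)\qquad\text{for all }r\ge1. \tag{11}$$

Lemma 2(a) gives $\psi(j,m)\le e\,mn/j^2$. If $r>M/3$, then (10) yields $\Psi(r)\le\pi\sqrt{ern}\le Cr\ell$.

Suppose now that $r\le U:=\lfloor M/3\rfloor$. If $1\le m\le u\le U$ and $j\le t_u$, the interval $[j,t_{3u}]$ contains at least $2u+1$ elements of $G$. Lemma 2(b) then gives

$$\psi(j,m)\le\frac{2e\,m\,t_{3u}^2}{uj^2}\le\frac{Cm\,t_u^2}{uj^2}. \tag{12}$$

Split the sum defining $\Psi(r)$ into three ranges.

- For $j\le t_r$, use (12) with $u=r$. By (10), this range contributes at most $Ct_r\le Cr\ell$.
- For $t_{u-1}<j\le t_u$ with $r<u\le U$, we have $t_u\le t_{3(u-1)}\le12j$, so $\psi(j,m)\le Cr/u$. There are at most $2+2\ell u/M$ such $j$ for each $u$. Summing over $u$ gives at most $Cr(\log n+\ell)$.
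- For $j>t_U$, use $\psi(j,m)\le ern/j^2$. Since $U\ge M/6$, we have $t_U\ge\ell M/36=n/(36\ell)$. This range contributes at most $ern/t_U\le Cr\ell$.

This proves (11). By Lemma 3, there is an absolute constant $C_1$ such that

$$\mathrm{RE}^2(v_G)\le\sum_{r\ge1}\big(\varepsilon\,e^{C_1(\ell+\log n)}\big)^r.$$

Take $a_0\ge8C_1$ and $M=\lceil64C_1^2n/L^2\rceil$. Then $M\le1+n/\log^2n\le n/9$, and $C_1(\ell+\log n)\le L/4$. The series is at most $2\varepsilon^{3/4}\le\sqrt\varepsilon$, and we can take $K=2^{M+1}$. $\square$

**Corollary 1** *Suppose that Assumption 2 holds and $L\le\sqrt{\eta n}$. Let $K^*$ be the least $K$ for which some $K$-path approximation has $\mathrm{RE}^2\le1$. Then $\log K^*=\Theta(n/L^2)$.*

For the straight-path approximation $v_{\rm s}$, we can identify the constant in the exponent. For $0<x<1$, let

$$\Phi(x)=\max_{r\in\{1,2,\dots\}}x^re^{\pi\sqrt{rn}}.$$

**Theorem 3** *(a) Under Assumption 1, $\mathrm{RE}^2(v_{\rm s})\ge\Phi(n^{-C}\varepsilon)$.*

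*(b) Under Assumption 2, $\mathrm{RE}^2(v_{\rm s})\le\Phi(n^C\varepsilon)$.*

*Proof* (a) Since $w_i(y)=p(y,y+e_i)\,w_i(y+e_i)$, the failure transitions alone contribute at least $v_{\rm s}(y)$ to $\tilde v_{\rm s}(y)$. Thus $D\ge1$ everywhere, and $\tilde v_{\rm s}(\mathbf 0)\ge\mu_0/2$ by (4).

Fix $1\le r\le n/100$, and let $y=(j,r)$ with $r<j<n$. For $i\ne1$, the numerators in $w_i(y)$ have product at most $\Lambda\prod_{a=j}^{n-1}(N-a)\lambda_1$. The denominators have product at least $\prod_{a=j}^{n-1}(a+r)$. So $w_i(y)\le\Lambda g(j)\sigma(j,r)$, and

$$v_{\rm s}(y)\le(1+1/n)\,g(j)\sigma(j,r).$$

The type-2 repair adds at least $r\,w_1(j,r-1)/R(y)$ to $\tilde v_{\rm s}(y)$. Using (1) and $\sigma(j,r-1)/\sigma(j,r)\ge n/(j+r)$, we get

$$D(j,r)\ge1+e^{-3/n}\frac{rn}{(j+r)^2}. \tag{13}$$

Let $f(x)=\log(1+rn/x^2)$. This function decreases, and it satisfies $\int_0^{3r}f\le Cr\log n$ and $\int_{n+r}^\infty f\le r$. By (2), (13) and (10),

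$$\log\frac{X(\omega_r)}{\mu_0}\ge-3-\log2+\int_{2r+1}^{n+r}f(x)\,dx\ge\pi\sqrt{rn}-Cr\log n.$$

Also, (13) gives $D(r+1,r)\ge4$, so $X(\omega_r)\ge2\mu_0$. Therefore

$$\mathrm{Var}_{\rm is}[X]\ge q(\omega_r)\big(X(\omega_r)-\mu_0\big)^2\ge\tfrac14\,p(\omega_r)X(\omega_r).$$

With (5), this gives $\mathrm{RE}^2(v_{\rm s})\ge(n^{-C}\varepsilon)^re^{\pi\sqrt{rn}}$. The logarithm of the right side is concave in $r$. Its maximum over the positive integers is attained at some $r\le1+\pi^2n/(4L^2)$, which is at most $n/100$ for $n\ge n_0$. This proves (a).

(b) For $G=\emptyset$ and $m\ge1$,

$$\psi(j,m)=\frac{m(n+m-1)}{(j+m)(j+m-1)}\le\frac{mn}{j^2}.$$

Hence $\Psi(r)\le\pi\sqrt{rn}$ by (10). Apply Lemma 3, and use $\sum_{r\ge1}x_r\le\sup_r2^rx_r$ for nonnegative $x_r$. $\square$

**Corollary 2** *Consider systems that satisfy Assumption 2, with $n\to\infty$.*

*(i) If $\liminf L/\sqrt n>\pi$, then $\mathrm{RE}^2(v_{\rm s})\to0$. If $\limsup L/\sqrt n<\pi$, then $\mathrm{RE}^2(v_{\rm s})\to\infty$.*

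*(ii) If $L\ge\pi\sqrt n$, then $\mathrm{RE}^2(v_{\rm s})=\varepsilon\,e^{\pi\sqrt n+O(\log n)}$.*

*(iii) If $L/\log n\to\infty$ and $L/\sqrt n\to0$, then $\log\mathrm{RE}^2(v_{\rm s})\sim\pi^2n/(4L)$.*

*Proof* By Theorem 3, $\log\mathrm{RE}^2(v_{\rm s})$ lies between the two values of $\max_r(\pi\sqrt{rn}-rB)$ for $B=L\pm C\log n$. If $L\ge\pi\sqrt n$, both maxima are attained at $r=1$. This gives (ii) and the first half of (i). The term $r=1$ gives the second half of (i). In case (iii), $B\sim L$ and the real maximizer $\pi^2n/(4B^2)$ tends to infinity, so both maxima are asymptotic to $\pi^2n/(4L)$. $\square$

It is natural to try removing the limit on $K$ by taking $v_{\rm d}(y)$, the total probability of all dominant paths from $y$. This function has VRE for each fixed system [10, Theorem 1], and it is the basis of Path-ZVA [12]. With unequal rates, however, it requires exponentially small $\varepsilon$. The proof exhibits a cycle that makes the second moment diverge, a mechanism familiar from [8].

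**Proposition 2** *Under Assumption 1, suppose that $b_1=b_2=1$ and $\varepsilon^2(\lambda_1/\lambda_2)^{n-1}\ge1$. Then $\mathrm{RE}^2(v_{\rm d})=\infty$.*

*Proof* Let $y=(0,1)$, $y'=(1,1)$, and $A=(\lambda_1/\lambda_2)^{n-1}$. The only dominant path from $y$ is the straight path of type 2, so $v_{\rm d}(y)\le g_2(1)=g(1)/A$. The straight path of type 1 is dominant from $y'$, so $v_{\rm d}(y')\ge g(1)/(2n)$ by (1).

We have $p(y,y')\ge n\varepsilon/2$ and $p(y',y)\ge1/3$. It follows that $D(y)\ge\varepsilon A/4$. Removing the first step of a dominant path leaves a dominant path, so $D(y')\ge1$. Hence

$$p(y,y')\,p(y',y)\,D(y)\,D(y')\ge n\varepsilon^2A/24\ge1.$$

Inserting the cycle $y\to y'\to y$ into a path through $y$ therefore does not decrease $p(\omega)X(\omega)$. The cycle can be inserted any number of times, so the series in (2) diverges. $\square$

## 5 Numerical Example

**Example 1** In [10, Example 4], $c=3$, $N=n+1$, and the rates in decreasing order are $1.5\varepsilon$, $\varepsilon$ and $2\varepsilon^2$. Assumption 1 holds for $n\ge n_0$ and $\varepsilon\le n^{-3}/3$. Within this range, our results say the following.

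- For $v_{\rm s}$, the relative error tends to infinity with $n$ if $\varepsilon\ge e^{-\beta\sqrt n}$ for a fixed $\beta<\pi$.
- For $\varepsilon=n^{-4}$, a $K$-path approximation needs $K=\exp(\Omega(n/\log^2n))$ to keep the relative error bounded.
- For $v_{\rm d}$, the variance is infinite if $\varepsilon\ge(2/3)^{(n-1)/2}$.
- For $v_*$, the relative variance is $O(\varepsilon n\log n)$.

The systems simulated in [10] are too small for our theorems to apply, but the factor behind Theorem 3 can be computed for any $n$. With $v=v_{\rm s}$ and $\varepsilon\to0$, we have $D(j,1)\to1+n/(j(j+1))$ for $2\le j<n$. A single stray failure therefore contributes to the likelihood ratio of $\omega_1$ the factor

$$A_n=\prod_{j=2}^{n-1}\Big(1+\frac n{j(j+1)}\Big).$$

Table 1 lists this factor next to the relative variances obtained from the empirical values in [10, Table 3]. The comparison is only illustrative, and we ran no new simulations. For $n=100$, the factor $A_n$ exceeds $10^8$.

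**Table 1** The factor $A_n$, and the empirical relative variance of $v_{\rm s}$ at $\varepsilon=10^{-3}$.

| $N$ | $n$ | $A_n$ | Empirical relative variance |
|---|---|---|---|
| 3 | 2 | 1 | 0.003 |
| 6 | 5 | 3.2 | 0.04 |
| 12 | 11 | 24.7 | 0.9 |

## 6 Conclusion

The BRE and VRE theorems for path sums cannot be made uniform in the redundancy, even when the failure rates are polynomially small. In the symmetric model, with $a_0\log n\le L\le\sqrt{\eta n}$, the number of paths required per state is $\exp(\Theta(n/L^2))$. With one straight path per type, the asymptotic regime begins at $\varepsilon=e^{-(\pi+o(1))\sqrt n}$. This confirms the difficulty foreseen in [10], in a model that has only two dominant paths from the initial state. Proposition 1 shows that the same sampling scheme works well with a different kind of approximation.

These results have some limits. The constants in Theorems 1 and 2 are not optimized, and the matching upper bounds are proved only for two identical types. The parameter $K$ counts paths, not operations, and dynamic programming can add many paths cheaply when the state space is small. Finally, like BRE and VRE themselves, our bounds concern the variance. The paths responsible carry a small share of $\mu_0$, so a typical sample can give a good point estimate while greatly understating the variance; see [2, 5] on this distinction and [6] for the general theory of IS estimators. It remains open whether $(L^2/n)\log K^*$ has a limit when $\log n\ll L\ll\sqrt n$.

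## References

1. Alexopoulos, C., Shultes, B.C.: Estimating reliability measures for highly-dependable Markov systems, using balanced likelihood ratios. *IEEE Transactions on Reliability* **50**(3), 265–280 (2001)
2. Bai, Y., Huang, Z., Lam, H., Zhao, D.: Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573 (2021)
3. Bezáková, I., Sinclair, A., Štefankovič, D., Vigoda, E.: Negative examples for sequential importance sampling of binary contingency tables. *Algorithmica* **64**, 606–620 (2012)
4. Blanchet, J., Glynn, P.W.: Efficient rare-event simulation for the maximum of heavy-tailed random walks. *Annals of Applied Probability* **18**(4), 1351–1378 (2008)
5. Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. *Annals of Applied Probability* **28**(2), 1099–1135 (2018)
6. Glynn, P.W., Iglehart, D.L.: Importance sampling for stochastic simulations. *Management Science* **35**, 1367–1392 (1989)
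7. Glasserman, P., Wang, Y.: Counterexamples in importance sampling for large deviations probabilities. *Annals of Applied Probability* **7**(3), 731–746 (1997)
8. Juneja, S., Shahabuddin, P.: Fast simulation of Markov chains with small transition probabilities. *Management Science* **47**(4), 547–562 (2001)
9. L'Ecuyer, P., Blanchet, J.H., Tuffin, B., Glynn, P.W.: Asymptotic robustness of estimators in rare-event simulation. *ACM Transactions on Modeling and Computer Simulation* **20**(1), Article 6 (2010)
10. L'Ecuyer, P., Tuffin, B.: Approximating zero-variance importance sampling in a reliability setting. *Annals of Operations Research* **189**, 277–297 (2011). Numbering follows the draft of January 21, 2009
11. Nakayama, M.K.: General conditions for bounded relative error in simulations of highly reliable Markovian systems. *Advances in Applied Probability* **28**, 687–727 (1996)
12. Reijsbergen, D., de Boer, P.T., Scheinhardt, W., Juneja, S.: Path-ZVA: General, efficient, and automated importance sampling for highly reliable Markovian systems. *ACM Transactions on Modeling and Computer Simulation* **28**(3) (2018). arXiv:1806.11255
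13. Shahabuddin, P.: Importance sampling for the simulation of highly reliable Markovian systems. *Management Science* **40**(3), 333–352 (1994)
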